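# Warmup for Schedule-free: The Exact Price of a Constant Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The `schedule-free` method is run with a warmup, although its convex Lipschitz theory gives no reason to use one. We determine how much a scheduler can accelerate the method on smooth convex losses, when the momentum $\beta$ is constant and the averaging weights equal the learning rates. After tuning $\beta$ and the base learning rate, the worst-case error is $\Theta(1/T)$ without warmup and $\Theta(T^{-3/2})$ with the best linear warmup. Over a class containing all the usual schedules, with warmups of any shape, the optimal error is
$$\Big(\frac12+o(1)\Big)\frac{LD^2\log T}{T^2}.$$
Attaining it forces $1-\beta\sim(\log T)/T$. The logarithm comes from a sharp speed limit: once the learning rate is large, its running sum can grow steadily by a fraction $2(1-\beta)$ per step, and no faster.

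## 1 Introduction

The paper *Schedulers for Schedule-free* (Anonymous; henceforth SSF) analyzes the method of Defazio et al. (2024) under a general learning rate schedule $\gamma_t$. It sets the averaging parameter to $c_t=\gamma_t/\sum_{i\le t}\gamma_i$ and calls the result `schedulet`. Its bounds show that warmup preserves the optimal rate on convex Lipschitz losses. A constant schedule already has that rate, so they show no benefit from warmup.

Lemma 2.2 of SSF suggests where to look for one. During a linear warmup, `schedulet` has $\gamma_t\propto t+1$ and $c_t=2/(t+2)$. These are the coefficients of an accelerated gradient method. Such a method would also vary the momentum as $\beta_t=1-c_{t+1}$, whereas `schedule-free` is run with a fixed $\beta$. We therefore ask:

> *With the momentum held constant, how much acceleration can the scheduler alone provide?*

The answer depends on the shape of the warmup.

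| Schedule | Best $1-\beta$ | Best worst-case error, divided by $LD^2$ |
|---|---|---|
| No warmup | any | $\Theta(T^{-1})$ |
| Linear warmup | $\Theta(T^{-1/2})$ | $\Theta(T^{-3/2})$ |
| Warmup of degree $p$ | $\Theta(T^{-p/(p+1)})$ | $\Theta(T^{-2+1/(p+1)})$ |
| Best schedule (Theorem 3.2) | $(1+o(1))\frac{\log T}{T}$ | $(\frac12+o(1))\frac{\log T}{T^2}$ |

The optimum over all first-order methods is $(1+o(1))LD^2/T^2$ (Kim & Fessler, 2016; Drori, 2017). The best of these schedules thus misses it by the factor $\frac12\log T$.

### 1.1 Schedule-free SGD

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x_\star$, minimum $f_\star$, and $\|x_0-x_\star\|\le D$. Fix a momentum $\beta\in[\frac12,1]$ and positive learning rates $\gamma_0,\dots,\gamma_T$. Write
$$\varepsilon=1-\beta,\qquad \Gamma_t=\sum_{i=0}^t\gamma_i,\qquad \Gamma_{-1}=0,\qquad c_t=\gamma_t/\Gamma_t .$$
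Starting from $z_{-1}=x_0$, `schedulet` iterates
$$y_t=\varepsilon z_{t-1}+\beta x_t,\qquad z_t=z_{t-1}-\gamma_tg_t,\qquad x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_t. \tag{1}$$
Here $g_t=\nabla f(y_t)$, except in Section 2.2, where $g_t$ is stochastic.

Let $\mathcal E_T$ be the supremum of $f(x_T)-f_\star$ over all such problems, in all dimensions. Define the *amplification*
$$\mathcal A=2(\Gamma_T+1/L)\,\mathcal E_T/D^2 .$$
By rescaling, $\mathcal A$ and $\mathcal E_T/(LD^2)$ depend only on $\beta$ and the numbers $L\gamma_t$.

### 1.2 Contributions and Background

**Acceleration of schedule-free.** Defazio et al. (2024) obtain an accelerated rate by replacing the gradient step with an optimistic online learner. With $\beta_t=1-c_{t+1}$, the update takes the form of AC-SA (Lan, 2012). Morwani et al. (2025) discuss further links to accelerated SGD.

*Contributions.* We accelerate the plain update (1) at constant momentum, and find the optimal rate together with its leading constant (Theorem 3.2).

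**Large learning rates.** Song et al. (2025) identify the stability threshold $\varepsilon L\gamma=2$ on quadratics. Chae & Kim (2026) treat smooth nonconvex losses with linear warmup and $\gamma\le1/L$.

*Contributions.* Theorem 2.1 reaches the quadratic threshold on every smooth convex loss. It also requires roughly $c_t\le2\varepsilon$ when the learning rate is large. Theorem 2.2 shows that both constants $2$ are sharp.

**Failure of momentum.** For $\beta=1$, method (1) is a heavy-ball method. With constant parameters, heavy ball can cycle and does not accelerate (Lessard et al., 2016; Goujaud et al., 2025), even in one dimension (Fotopoulos et al., 2026; Liu et al., 2026). Ma & Zhang (2026) prove a lower bound for heavy ball with arbitrary schedules.

*Contributions.* Our lower bounds also cover $\beta<1$, where acceleration becomes possible, and they match our upper bounds. From the cycling constructions we borrow the idea of prescribing gradients along a path and then interpolating. We combine it with a chain of coordinates, in the tradition of Nemirovski & Yudin (1983), and with the Huber example of Drori & Teboulle (2014).

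**Theory of warmup.** Warmup has been explained through curvature that decreases with the loss (Alimisis et al., 2025) and through quadratic models (Topollai & Choromanska, 2026).

*Contributions.* For `schedulet`, the shape of the warmup sets the convergence exponent under ordinary smoothness (Corollary 2.4).

## 2 Convergence Analysis and Implications

We start with a sufficient condition on the schedule. All proofs are in the appendices. Let
$$\Phi_t=\Gamma_t\min\{\varepsilon L\gamma_t,\;2-\varepsilon L\gamma_t\},\qquad\Phi_{-1}=0 .$$

**Theorem 2.1.** Suppose that for $0\le t\le T$,
$$\varepsilon L\gamma_t\le2\qquad\text{and}\qquad\gamma_t(L\gamma_t-1)\le2\min\{\Phi_{t-1},\Phi_t\}. \tag{2}$$
Then $f(x_T)-f_\star\le D^2/(\beta\Gamma_T)$. If moreover $0\le n<T$ and $c_t\le\varepsilon$ for $n<t\le T$, then
$$f(x_T)-f_\star\le\Big(1+\big(\Gamma_n/\Gamma_T\big)^{\beta/\varepsilon}\Big)\frac{D^2}{2\beta\Gamma_T}. \tag{3}$$

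Learning rates up to $1/L$ always satisfy (2). For a slowly varying schedule with $1\ll L\gamma_t\le1/\varepsilon$, condition (2) is approximately $c_t\le2\varepsilon$. Once $c_t\ll\varepsilon$, it lets $\varepsilon L\gamma_t$ approach $2$.

### 2.1 A Speed Limit for Warmup

**Theorem 2.2.** Every schedule has $\mathcal A\ge1$. For each $\delta\in(0,1]$ there are $\kappa,C>0$, depending only on $\delta$, such that the following hold.

**(a) One long step.** For every $b<T$,
$$\mathcal A\ge\kappa\big(L\gamma_bc_b(1-\Gamma_b/\Gamma_T)\big)^2 .$$

**(b) Growing too fast.** Let $\Gamma_b\le\Gamma_T/2$. Suppose that on the interval $a\le s\le b$, the sequence $\gamma_s$ is monotone, each of $\gamma_s$ and $\Gamma_s$ varies by a factor of at most $2$, and $c_s\ge(2+\delta)\varepsilon$. Then
$$\mathcal A\ge\kappa\exp\big(\kappa(b-a)\min\{1,L\gamma_ac_a\}\big).$$

**(c) Staying too high.** Let $1\le a<b<T$. If $\varepsilon L\gamma_s\ge2+\delta$ and $L\gamma_s\ge C$ for $a-1\le s\le b+1$, then
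$$\mathcal A\ge\kappa e^{\kappa(b-a)}(L\Gamma_{b+1})^{-4}.$$

These bounds concern the final iterate and place no restriction on the shape of the later schedule. In particular, a cooldown does not remove the amplification.

Part (b) is the main construction. Its loss behaves like a Newton's cradle: each coordinate strikes the next one through a convex wall and then stops. When $c_s$ exceeds $2\varepsilon$, the walls can be shaped so that every collision gains energy.

### 2.2 Stochastic Gradients

Acceleration persists under noise if we give up the sharp constants. Suppose that, given the past, $g_t$ has mean $\nabla f(y_t)$ and variance at most $\sigma^2$. A schedule is *log-concave* if $\gamma_{t+1}/\gamma_t$ is nonincreasing.

**Theorem 2.3.** Let the schedule be log-concave. Suppose that every $t\le T$ with $L\gamma_t>1$ satisfies $c_t\le\varepsilon$ and $\varepsilon L\gamma_t\le1$. Then
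$$\mathbb E[f(x_T)-f_\star]\le\frac{3D^2+5\sigma^2\sum_{t=0}^T\gamma_t^2}{2\Gamma_T}. \tag{4}$$
In particular, for large $T$, the choices
$$\varepsilon=\frac{10\log T}{T},\qquad\gamma_t=\min\Big\{\frac{(1+\varepsilon/4)^t}{2L},\ \frac1{\varepsilon L},\ \frac{D}{\sigma\sqrt T}\Big\}$$
give an expected error of $\mathcal O\big(LD^2\log T/T^2+\sigma D/\sqrt T\big)$.

### 2.3 Application to the `wsd` Schedule

For $p>0$ and $0\le T_w<T_c\le T$, consider
$$\gamma_t=\gamma\min\Big\{\Big(\frac{t+1}{T_w+1}\Big)^p,\ 1,\ \frac{T-t+1}{T-T_c+1}\Big\}. \tag{5}$$
The case $p=1$ is the warmup-stable-decay schedule studied in SSF. The case $T_w=0$ has no warmup.

**Corollary 2.4.** For (5), with constants depending only on $p$,
$$\inf_{\gamma>0}\mathcal E_T=\Theta\Big(\frac{LD^2}{T}\max\big\{\varepsilon,\ (1+\varepsilon T_w)^{-p}\big\}\Big). \tag{6}$$
Furthermore, let $p=1$, $\varepsilon>0$ and $\gamma=1/(\varepsilon L)$. Then $\mathcal A=\mathcal O(1)$ if $T_w\ge2/\varepsilon^2$. For every $T_w\ge1/\varepsilon$, we have $\mathcal A\ge\kappa\exp(\kappa/(\varepsilon^2T_w))$ with an absolute constant $\kappa>0$.

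Minimizing (6) over $\beta$ gives $\Theta\big(LD^2T^{-1}(T_w+1)^{-p/(p+1)}\big)$, which yields the first three rows of the table. The second part says that a linear warmup to $1/((1-\beta)L)$ needs on the order of $(1-\beta)^{-2}$ steps to keep the amplification bounded.

## 3 The Optimal Schedule

Making (2) nearly tight suggests the schedule
$$\gamma_t=\max\Big\{\frac1L,\ \frac{2\varepsilon\,\Gamma_{t-1}}{1+2\varepsilon+\varepsilon^2L\Gamma_{t-1}}\Big\}. \tag{7}$$
It starts at $1/L$, grows geometrically at a rate close to $2\varepsilon$, and levels off near $2/(\varepsilon L)$. We compare it with the following class.

**Definition 3.1.** A positive schedule belongs to $\mathcal S_K$ if it splits into at most $K$ monotone stretches, and two consecutive learning rates are both at least half of its maximum.

This class allows warmups and decays of any shape, including ones with jumps, as well as restarts.

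**Theorem 3.2.** Let $1\le K\le T^{o(1)}$. As $T\to\infty$,
$$\inf_{\beta\in[1/2,1]}\ \inf_{(\gamma_t)\in\mathcal S_K}\mathcal E_T=\Big(\frac12+o(1)\Big)\frac{LD^2\log T}{T^2}.$$
Schedule (7) with $\varepsilon=(\log T)/T$ attains this rate. Every sequence of choices that attains it satisfies $(1-\beta)T/\log T\to1$.

With this momentum, schedule (7) spends about half of the run warming up.

## 4 Conclusion and Limitations

A scheduler can bring `schedulet` with constant momentum within a factor $\frac12\log T$ of the optimal first-order rate. No schedule in $\mathcal S_K$ comes closer, and linear warmup falls short by a factor of order $\sqrt T$.

Theorem 3.2 does not cover rapidly oscillating schedules such as the silver stepsizes of Altschuler & Parrilo (2024). We treat only $\beta\ge\frac12$ and the `schedulet` weights, and not the squared weights of the reference implementation. The lower bounds use exact gradients and a dimension that may grow with $T$. We report no experiments.

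## A Convergence Theory

In this appendix $L=1$, $\Delta_t=f(x_t)-f_\star$ and $R_t=\frac12\|z_t-x_\star\|^2$.

### A.1 Auxiliary Facts

Every convex $1$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)
$$f(u)-f(v)\le\langle\nabla f(u),u-v\rangle-\tfrac12\|\nabla f(u)-\nabla f(v)\|^2. \tag{8}$$
From (1), and using $\beta(z_{t-1}-x_t)=z_{t-1}-y_t$ for the second identity,
$$\Gamma_{t-1}(x_t-x_{t-1})=\gamma_t(z_{t-1}-x_t), \tag{9}$$
$$\Gamma_{t-1}(y_t-y_{t-1})=\gamma_t(z_{t-1}-y_t)-\varepsilon\gamma_{t-1}\Gamma_{t-1}g_{t-1}. \tag{10}$$
Let $y_t^+=y_t-\varepsilon\gamma_tg_t=\beta x_t+\varepsilon z_t$. If $c=c_{t+1}\le\varepsilon$, then $x_{t+1}=(1-c/\varepsilon)x_t+(c/\varepsilon)y_t^+$ is a convex combination. Hence
$$\Delta_{t+1}\le(1-c/\varepsilon)\Delta_t+(c/\varepsilon)\big(f(y_t^+)-f_\star\big). \tag{11}$$

### A.2 Proof of Theorem 2.1

Like Chae & Kim (2026), we measure the loss at $y_t$. We also subtract a squared gradient, as in analyses of the optimized gradient method. Put
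$$F_t=f(y_t)-f_\star,\qquad V_t=\Gamma_tF_t-\tfrac12\Phi_t\|g_t\|^2+R_t,\qquad V_{-1}=R_{-1}\le D^2/2.$$

Apply (8) to $(y_t,y_{t-1})$ with weight $\Gamma_{t-1}$, and to $(y_t,x_\star)$ with weight $\gamma_t$. By (10),
$$\Gamma_tF_t-\Gamma_{t-1}F_{t-1}\le\gamma_t\langle g_t,z_{t-1}-x_\star\rangle-\tfrac{\gamma_t}2\|g_t\|^2-\Gamma_{t-1}\Big(\varepsilon\gamma_{t-1}\langle g_t,g_{t-1}\rangle+\tfrac12\|g_t-g_{t-1}\|^2\Big).$$
For $s\in[0,2]$ we have $s\langle u,v\rangle+\frac12\|u-v\|^2\ge\frac12\min\{s,2-s\}(\|u\|^2+\|v\|^2)$. Therefore
$$\Gamma_tF_t\le V_{t-1}-R_{t-1}+\gamma_t\langle g_t,z_{t-1}-x_\star\rangle-\tfrac12(\gamma_t+\Phi_{t-1})\|g_t\|^2. \tag{12}$$
Substituting $\gamma_t\langle g_t,z_{t-1}-x_\star\rangle=R_{t-1}-R_t+\frac12\gamma_t^2\|g_t\|^2$ and using (2) gives
$$V_t\le V_{t-1}+\tfrac12(\gamma_t^2-\gamma_t-\Phi_{t-1}-\Phi_t)\|g_t\|^2\le V_{t-1}.$$
The descent lemma, together with $s(2-s)\ge\min\{s,2-s\}$ for $s=\varepsilon\gamma_t$, now yields
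$$\Gamma_t\big(f(y_t^+)-f_\star\big)+R_t\le V_t\le D^2/2. \tag{13}$$

Condition (2) also gives $\gamma_t+\Phi_{t-1}\ge\gamma_t^2/2$. By Young's inequality, the last two terms of (12) then sum to at most $2R_{t-1}$. Thus $\Gamma_tF_t\le V_{t-1}+R_{t-1}\le D^2$.

By (9), $y_t-x_t=\varepsilon(1/c_t-1)(x_t-x_{t-1})$, so $x_t$ lies between $x_{t-1}$ and $y_t$. With $a_t=\Gamma_t\Delta_t$, convexity gives
$$(\beta+\varepsilon/c_t)\,a_t\le D^2+(\varepsilon/c_t)\,a_{t-1}.$$
Since $a_0=\Gamma_0F_0\le D^2$, induction shows that $a_t\le D^2/\beta$.

Finally, let $a_*=D^2/(2\beta)$. For $n\le t<T$ and $c=c_{t+1}$, inequalities (11) and (13) give
$$a_{t+1}-a_*\le\frac{1-c/\varepsilon}{1-c}\,(a_t-a_*).$$
By Bernoulli's inequality, the factor lies between $0$ and $(1-c)^{\beta/\varepsilon}=(\Gamma_t/\Gamma_{t+1})^{\beta/\varepsilon}$. Iterating from $a_n-a_*\le a_*$ proves (3). ∎

### A.3 Proof of Theorem 2.3

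Let $r_t=\gamma_{t+1}/\gamma_t$. Log-concavity gives $\Gamma_{t+1}\ge r_t\Gamma_t$. So $c_t$ is nonincreasing and $r_t\le1/(1-c_{t+1})$. Let $n\le T$ be the largest index with $\gamma_0,\dots,\gamma_n\le1$. It exists because $c_0=1>\varepsilon$.

Write $\bar g_t=\nabla f(y_t)$, and let $\mathbb E_t$ denote expectation given the past. Then
$$\gamma_t\langle\bar g_t,z_{t-1}-x_\star\rangle\le R_{t-1}-\mathbb E_tR_t+\tfrac12\gamma_t^2(\|\bar g_t\|^2+\sigma^2). \tag{14}$$

*Steps $t\le n$.* We argue as in Lemma A.1 of SSF. The points $x_{t-1},x_t,y_t,z_{t-1}$ lie on a line in this order. By (9), convexity and (8),
$$\begin{aligned}\Gamma_t\Delta_t-\Gamma_{t-1}\Delta_{t-1}&\le\gamma_t\big(\Delta_t+\langle\nabla f(x_t),z_{t-1}-x_t\rangle\big)\\&\le\gamma_t\big(f(y_t)-f_\star+\langle\bar g_t,z_{t-1}-y_t\rangle\big)\\&\le\gamma_t\langle\bar g_t,z_{t-1}-x_\star\rangle-\tfrac12\gamma_t\|\bar g_t\|^2.\end{aligned}$$
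Summing, and using (14) and $\gamma_t\le1$, we obtain
$$\mathbb E[\Gamma_t\Delta_t+R_t]\le\tfrac12D^2+\tfrac12\sigma^2\textstyle\sum_{s\le t}\gamma_s^2\qquad(t\le n). \tag{15}$$
This proves (4) if $n=T$.

*Steps $n\le t<T$.* Now $c_{t+1}\le c_{n+1}\le\varepsilon$, $r_t\le2$ and $\varepsilon\gamma_t\le1$. Convexity gives $f(y_t)-f_\star\le\beta\Delta_t+\varepsilon\langle\bar g_t,z_{t-1}-x_\star\rangle$. The descent lemma gives $\mathbb E_tf(y_t^+)\le f(y_t)-\frac12\varepsilon\gamma_t(\|\bar g_t\|^2-\sigma^2)$. Inserting both into (11) and using (14),
$$\Gamma_{t+1}\mathbb E_t\Delta_{t+1}\le\Gamma_t\Delta_t+r_t\big(R_{t-1}-\mathbb E_tR_t+\gamma_t^2\sigma^2\big).$$
Since $r_t$ is nonincreasing, summation gives
$$\Gamma_T\mathbb E\Delta_T\le\Gamma_n\mathbb E\Delta_n+2\,\mathbb ER_{n-1}+2\sigma^2\textstyle\sum_{t\ge n}\gamma_t^2.$$
With (15), this proves (4).

*The example.* Let $q=1+\varepsilon/4$ and $\gamma=\min\{1/\varepsilon,D/(\sigma\sqrt T)\}$. The schedule is log-concave, and $\gamma_i\ge q^{i-t}\gamma_t$ for $i\le t$. If $\gamma_t>1$, then $q^t>2$, so $c_t\le(q-1)/(1-q^{-t})\le\varepsilon$. Also $q^{T/2}\ge e^{\varepsilon T/10}=T$, so $\gamma_t=\gamma$ for $t\ge T/2$. The right side of (4) is therefore at most $3D^2/(\gamma T)+\frac52\sigma^2\gamma$. ∎

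## B Proofs for the Speed Limit

By scale invariance, each construction may use its own values of $L\ge1$ and $D$. Constants may depend on $\delta$.

### B.1 Auxiliary Lemmas

Call $P_t=\Gamma_t(z_{t-1}-x_t)$ the *velocity*. Unrolling (1) gives
$$x_t=x_0-\sum_{s<t}\gamma_s\Big(1-\frac{\Gamma_s}{\Gamma_t}\Big)g_s,\qquad P_{t+1}=P_t-\gamma_t\Gamma_tg_t,\qquad y_t=x_t+\frac{\varepsilon P_t}{\Gamma_t}, \tag{16}$$
$$x_{t+1}-x_t=\frac{c_{t+1}}{\Gamma_t}P_{t+1},\qquad y_{t+1}-y_t=\frac{\beta c_{t+1}}{\Gamma_t}P_{t+1}-\varepsilon\gamma_tg_t. \tag{17}$$

Let $H_h$ be the convex $1$-smooth function with $H_h(0)=0$ and $H_h'(r)=\min\{h,r_+\}$. It satisfies $H_h(r)\ge hr-h^2/2$.

Let $Y_t$ denote $y_t$ in dimension one when $x_0=0$ and every gradient equals $-1$. Then $Y_t$ is increasing and $Y_t\le\Gamma_{t-1}$. Since $\sum_{s<t}\gamma_s\Gamma_s\ge\Gamma_{t-1}^2/2$ and $\beta\ge\frac12$, (17) gives
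$$Y_t-Y_{t-1}\ge c_t\Gamma_{t-1}/4\ge\min\{\gamma_t,\Gamma_{t-1}\}/8. \tag{18}$$

The first lemma turns an overshoot at time $b$ into an error at time $T$.

**Lemma B.1.** Run (1) on a convex function $F$ with a minimizer $x_\star$ such that $\|x_0-x_\star\|\le D$. Let $e$ be a unit vector, $b\le T$ and $\lambda\in\mathbb R$. Suppose that $\langle e,x_\star\rangle\le\lambda$, and that $\langle e,y_s\rangle\le\lambda$ for $s<b$.

(i) Suppose that $F$ is $(L-1)$-smooth and nonincreasing in the direction $e$. Put
$$\hat x=x_0-\sum_{s<b}\gamma_s(1-\Gamma_s/\Gamma_T)g_s=x_b+(1/\Gamma_b-1/\Gamma_T)P_b.$$
If $u=\langle e,\hat x\rangle-\lambda>0$, then $\mathcal A\ge u^2/(LD^2)$.

(ii) Suppose that $F$ is $(L-2)$-smooth and $b<T$. If $\omega=\langle e,y_b\rangle-\lambda>0$, then
$$\mathcal A\ge\big(\omega\gamma_b(1-\Gamma_b/\Gamma_T)\big)^2/(4LD^2).$$

*Proof.* (i) Take $f=F+H_h(\langle e,\cdot\rangle-\lambda)$ with $h=u/(\Gamma_T+1)$. The point $x_\star$ minimizes both terms. The gradients before time $b$ are unchanged, and all later ones satisfy $\langle e,g_s\rangle\le h$. Since $\sum_{s\le T}\gamma_s(1-\Gamma_s/\Gamma_T)\le\Gamma_T/2$, we get $\langle e,x_T\rangle-\lambda\ge u-h\Gamma_T/2$. Hence
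$$f(x_T)-f_\star\ge hu-\frac{h^2(\Gamma_T+1)}2=\frac{u^2}{2(\Gamma_T+1)}.$$
The claim follows because $\Gamma_T+1\le L(\Gamma_T+1/L)$.

(ii) Add a coordinate $w$, started at $0$, and consider $F(v)+\frac14(\langle e,v\rangle-w-\lambda)_+^2$. This function is $(L-1)$-smooth, nonincreasing in $w$, and minimized at $(x_\star,0)$. The new term has zero gradient before time $b$. At time $b$ its derivative in $w$ is $-\omega/2$. Apply (i) in the direction of $w$, at time $b+1$ and level $0$. ∎

The second lemma constructs a wall from which the iterate rebounds with a larger velocity.

**Lemma B.2.** Let $\delta\in(0,1]$ and $\varepsilon\le\delta/6$. There is $\xi_0\in(0,1]$, depending only on $\delta$, with the following property. Let $m\ge1$ be an integer. Suppose that on the block $[n-m,n+m]$:

- each of $\gamma_s$ and $\Gamma_s$ varies by a factor of at most $1+\xi_0/m$;
- $c_s\ge(2+\delta)\varepsilon$;
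- $\eta:=\beta c_{n+1}\gamma_n\ge24/(\delta m^2)$.

Then there is $\rho\ge1+\delta/(60m)$ such that the following holds. For every scalar state at time $n-m$ with $P_{n-m}>0$, there is a convex, nondecreasing, $1$-smooth $\varphi\ge0$ on which (1) gives
$$P_{n+m}=-\rho P_{n-m},\qquad\varphi=0\ \text{ on }\big(-\infty,\max\{y_{n-m},y_{n+m}\}\big].$$

*Proof.* It suffices to treat one incoming state with positive velocity. All others follow by replacing $\varphi(r)$ with $\nu^2\varphi((r-r_0)/\nu)$ for suitable $\nu>0$ and $r_0$.

*The trajectory.* Prescribe $g_{n+j}=m^2-j^2$ for $|j|\le m$. Put
$$Q_j=(2j+1)\Big(\frac{m^2}2-\frac{j(j+1)}6\Big).$$
Then $Q_j-Q_{j-1}=m^2-j^2$ and $Q_{-1-j}=-Q_j$. For $0\le j<m$ we have $(2j+1)m^2/3\le Q_j\le m^3$.

Let $d=\delta m^2/60$, and choose the trajectory with $P_{n+1}=-\gamma_n\Gamma_n(Q_0+d)$. On the block, each coefficient of the recursions for $P$ and $y$ equals its value at $n$ times $1+\mathcal O(\xi_0/m)$. Hence, for $-m\le j<m$,
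$$P_{n+j+1}=-\gamma_n\Gamma_n\big(Q_j+d+\mathcal O(\xi_0m^2)\big),$$
$$y_{n+j+1}-y_{n+j}=-\eta\big(Q_j+\theta(Q_j-Q_{j-1})+d+\mathcal O(\xi_0m^2)\big), \tag{19}$$
where $\theta=\varepsilon/(\beta c_{n+1})\le1/(2+\delta/2)$ and the implied constants are absolute. Choose $\xi_0$ so that both error terms are at most $d/2$ in absolute value.

Since $g_{n-m}=0$, we have $P_{n-m}=P_{n-m+1}>0$. Moreover,
$$\rho:=-\frac{P_{n+m}}{P_{n-m}}\ge\frac{Q_{m-1}+d/2}{Q_{m-1}-d/2}\ge1+\frac{d}{m^3}=1+\frac\delta{60m}.$$

*Interpolation.* Fix $0\le j<m$, $i\in\{j,-j\}$ and $i'\in\{j+1,-j-1\}$. We sum (19) between the times $n+i$ and $n+i'$, which are at most $2j+1$ apart. The antisymmetry of $Q$ gives
$$y_{n+i}-y_{n+i'}\ge\eta\Big(Q_j-\theta(Q_{i-1}-Q_{i'-1})-\tfrac32(2j+1)d\Big).$$
Now $Q_{i-1}-Q_{i'-1}\le Q_{j-1}+Q_{j+1}\le2Q_j$ and $1-2\theta\ge\delta/5$. This is the step that uses the threshold $c_s>2\varepsilon$. It follows that
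$$y_{n+i}-y_{n+i'}\ge\eta(2j+1)\delta m^2\Big(\frac1{15}-\frac1{40}\Big)\ge2j+1=g_{n+i}-g_{n+i'}.$$
So the map $y_s\mapsto g_s$ is well defined, nondecreasing and $1$-Lipschitz on the block. Let $\varphi'$ be its piecewise linear interpolant, extended by constants. Since $g_{n\pm m}=0$, it vanishes on the stated half-line, where we set $\varphi=0$. ∎

### B.2 Proof of Theorem 2.2

Lemma B.1(i), with $L=1$, $F=0$, $x_\star=0$, $x_0=D$, $e=1$, $b=0$ and $\lambda=0$, gives $\mathcal A\ge1$.

**Part (a).** Take $L=3$, $x_0=0$, $e=1$ and $F(v)=H_1(D-v)$, with $x_\star=\lambda=D$. Write $X=\gamma_b(1-\Gamma_b/\Gamma_T)$. Since $\mathcal A\ge1$, we may assume $X\ge34$.

If $\Gamma_{b-1}<16$, choose $D=Y_b+1\le17$. The gradient equals $-1$ through time $b$. So Lemma B.1(i) applies at time $b+1$ with $u\ge X-17\ge X/2$.

If $\Gamma_{b-1}\ge16$, choose $D=Y_{b-1}+1\le2\Gamma_{b-1}$. Then $y_b=Y_b$, and (18) gives $\omega\ge c_b\Gamma_{b-1}/4-1\ge c_b\Gamma_{b-1}/8$. Lemma B.1(ii) gives the claim.

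**Part (b).** Take $L=3$, and let $X=(b-a)\min\{1,\gamma_ac_a\}$. Since $\mathcal A\ge1$, we may assume that $X$ exceeds a large constant. From $(b-a)\gamma_a/2\le\Gamma_b-\Gamma_a\le\Gamma_a$ we get $c_a\le2/X$ and $\gamma_a\ge X/2$. In particular,
$$\varepsilon\le\delta/6,\qquad \Gamma_{a-1}\ge\Gamma_a/2,\qquad Y_a-Y_{a-1}\ge1.$$

*Blocks.* Every value of $\eta$ on $[a,b]$ is at least $\gamma_ac_a/16$. Let $m=\lceil\sqrt{384/(\delta\gamma_ac_a)}\,\rceil$, so that $(b-a)/m^2=\Theta(X)$. Cut $[a,b]$ into consecutive blocks of length $2m$, discarding any remainder.

The sequences $\log\gamma_s$ and $\log\Gamma_s$ are monotone, and each varies by at most $\log2$. So at most $2m/\xi_0$ blocks violate the first hypothesis of Lemma B.2. As $X$ is large, the lemma applies to $N\ge(b-a)/(4m)$ blocks. Call them $[a_k,b_k]$ in increasing order, and let $\rho_k$ be their factors. Then
$$\textstyle\prod_{k=1}^N\rho_k\ge\big(1+\delta/(60m)\big)^N\ge e^{\Omega(X)}. \tag{20}$$

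*The loss.* Use coordinates $0,\dots,N$ and start at $x_0=0$. Let $D=Y_{a-1}+1\le\Gamma_a$, and define
$$F(v)=H_1(D-v^{(0)})+\sum_{k=1}^N\varphi_k(\langle n_k,v\rangle),\qquad n_k=\frac{e_{k-1}-\sqrt{\rho_k}\,e_k}{\sqrt{1+\rho_k}},$$
with walls $\varphi_k$ chosen below. The families $\{e_0,n_2,n_4,\dots\}$ and $\{n_1,n_3,\dots\}$ are each orthonormal. Hence $F$ is convex and $2$-smooth.

*The intended trajectory.* Apply the gradient $-e_0$ before time $a$. Apply only the gradient of wall $k$ during block $k$, and apply zero gradient at all other times. At time $a$, coordinate $0$ has velocity $p_0\ge\Gamma_{a-1}^2/2\ge\Gamma_a^2/8$.

Suppose that $P_{a_k}=p_{k-1}e_{k-1}$ with $p_{k-1}>0$. Choose $\varphi_k$ by Lemma B.2, applied to the projection of the state on $n_k$. Then
$$P_{b_k}=P_{a_k}-(1+\rho_k)\langle P_{a_k},n_k\rangle n_k=\sqrt{\rho_k}\,p_{k-1}e_k .$$
So coordinate $k-1$ stops, and coordinate $k$ leaves with velocity $p_k=\sqrt{\rho_k}\,p_{k-1}$.

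*This is the trajectory of (1) on $F$.* Each coordinate's velocity first increases from $0$ and then, except for coordinate $N$, decreases to $0$. So all velocities are nonnegative. By (17), $y^{(k-1)}_s$ is nondecreasing up to time $a_k$ and constant from time $b_k$ on. Also $y_s^{(N)}$ is nondecreasing throughout.

The gradient at time $a_k$ is zero and $c_{a_k+1}\ge\varepsilon$. Thus, for $s>a_k$,
$$y^{(k-1)}_s\ge x_s^{(k-1)}\ge x^{(k-1)}_{a_k+1}=x^{(k-1)}_{a_k}+c_{a_k+1}\,p_{k-1}/\Gamma_{a_k}\ge y^{(k-1)}_{a_k}.$$
These facts give
$$\langle n_k,y_s\rangle\le\langle n_k,y_{a_k}\rangle\quad(s\le a_k),\qquad\langle n_k,y_s\rangle\le\langle n_k,y_{b_k}\rangle\quad(s\ge b_k).$$
So wall $k$ has zero gradient outside its block. Likewise, $y_s^{(0)}\le D-1$ for $s<a$ and $y_s^{(0)}\ge Y_a\ge D$ for $s\ge a$. So the first term of $F$ also acts as intended.

Finally, $x_\star=De_0$ satisfies $\langle n_k,x_\star\rangle\le\langle n_k,y_{a_k}\rangle$ for every $k$. Hence $F(x_\star)=0$, and $x_\star$ is a minimizer.

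*The final error.* The function $F$ is nonincreasing in the direction $e_N$. Apply Lemma B.1(i) at time $b_N$ with $\lambda=y^{(N)}_{b_N}\ge0$. Here
$$u=\frac{p_N}{\Gamma_{b_N}}\Big(1-\frac{\Gamma_{b_N}}{\Gamma_T}-\varepsilon\Big)\ge\frac{p_N}{8\Gamma_a}\ge\frac D{64}\prod_{k=1}^N\sqrt{\rho_k}.$$
The claim follows from (20).

**Part (c).** Take $L=24/\delta$, $\mu=L-4$ and $C=24L$. On $[a-1,b+1]$ we then have $\varepsilon\mu\gamma_s\ge2+\delta/2$ and $\gamma_s\ge24$.

First run the scalar method on $\mu q^2/2$ from time $a$, with query point $q_a=-1/\mu$ and velocity $P_a=0$. We claim that $0\le P_s/q_s\le\mu\gamma_s\Gamma_s$ for $a\le s\le b$. If this holds at $s$, then $P_{s+1}/q_s\in[-\mu\gamma_s\Gamma_s,0]$. By (17),
$$\frac{q_{s+1}}{q_s}\le1-\varepsilon\mu\gamma_s\le-\Big(1+\frac\delta2\Big),\qquad0\le\frac{P_{s+1}}{q_{s+1}}\le\frac{\mu\gamma_s\Gamma_s}{\varepsilon\mu\gamma_s-1}\le\frac{2\Gamma_s}\varepsilon\le\mu\gamma_{s+1}\Gamma_{s+1}.$$
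This proves the claim, and shows that $\mu|q_b|\ge(1+\delta/2)^{b-a}$.

Now let $\alpha=(\mu|q_b|)^{-1/2}\le1$, and take
$$F(v)=H_1(v^{(1)}+\alpha v^{(2)})+\tfrac\mu2(v^{(2)})^2,\qquad x_0=\big(Y_{a-1}+1+\alpha^2/\mu,\ -\alpha/\mu\big).$$
This function is $(L-2)$-smooth and minimized at $0$. We may take $D=\Gamma_{b+1}$.

Before time $a$ the gradient is $(1,0)$. From time $a$ on, $y_s^{(1)}\le-1$ by (17) and (18). Since $\alpha^2|q_s|\le1$, induction shows that for $a\le s\le b$ the first term of $F$ is inactive and $y_s^{(2)}=\alpha q_s$.

Apply Lemma B.1(ii) with $e=\operatorname{sign}(q_b)e_2$ and $\lambda=\alpha|q_{b-1}|$. We have $\omega\ge\frac\delta3\sqrt{|q_b|/\mu}$ and $\gamma_b(1-\Gamma_b/\Gamma_T)\ge\gamma_bc_{b+1}\ge1/\Gamma_{b+1}$. This gives the claim. ∎

## C Proofs for the Schedules

In this appendix $L=D=1$.

### C.1 Proof of Corollary 2.4

Constants hidden in $\gtrsim$ and $\Omega$ depend only on $p$.

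*Upper bound.* Schedule (5) is log-concave and has $\Gamma_T\ge\gamma(T+1)/(p+2)$. Since $\gamma_t/(t+1)^p$ is nonincreasing, $c_t\le(p+1)/(t+1)$. So Theorem 2.3 applies whenever
$$\gamma\le\min\Big\{\frac1\varepsilon,\ \max\Big\{1,\Big(\frac{\varepsilon(T_w+1)}{p+1}\Big)^p\Big\}\Big\}.$$
With $\sigma=0$, this gives the upper bound in (6) and the claim for $T_w\ge2/\varepsilon^2$.

*Lower bound.* If $\gamma\le1$, then $\mathcal A\ge1$ gives $\mathcal E_T\gtrsim1/T$. Otherwise $\mathcal E_T\gtrsim\mathcal A/(\gamma T)$. So it suffices to prove
$$\mathcal A\gtrsim\gamma(1+\varepsilon T_w)^{-p}\qquad\text{and}\qquad\mathcal A\gtrsim\varepsilon\gamma. \tag{21}$$
For $t\le T_w$, we have $c_t\ge1/(t+1)$ and $1-\Gamma_t/\Gamma_T\ge c_{t+1}\ge1/(t+2)$. Theorem 2.2(a) gives
$$\mathcal A\gtrsim\gamma_t^2/(t+1)^4. \tag{22}$$

Take $t=\min\{T_w,\max\{0,\lfloor1/(3\varepsilon)\rfloor-1\}\}$, so that $\gamma_t\gtrsim\gamma(1+\varepsilon T_w)^{-p}$. We claim that
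$$\mathcal A\gtrsim\exp\big(\Omega(\min\{t+1,\gamma_t\})\big). \tag{23}$$
For bounded $t$, this follows from $\mathcal A\ge1$. For large $t$, let $b=\lfloor t/2\rfloor-1$, and let $b-a$ be a sufficiently small fixed fraction of $t$. Then $\Gamma_b\le\Gamma_T/2$. On $[a,b]$, both $\gamma_s$ and $\Gamma_s$ vary by a factor of at most $2$, while $\gamma_s\gtrsim\gamma_t$ and $c_s\ge1/(t+1)\ge3\varepsilon$. Theorem 2.2(b) with $\delta=1$ proves (23).

If $\gamma_t\ge(t+1)^4$, use (22). Otherwise use (23). In both cases $\mathcal A\gtrsim\gamma_t$, which is the first half of (21).

For the second half, we may assume that $\varepsilon\gamma$ exceeds a large constant. By (22) at time $T_w$, we may also assume $\gamma<(T_w+1)^4$. Theorem 2.2(c), applied to the second half of the warmup, gives
$$\mathcal A\gtrsim e^{\Omega(T_w)}(T_w+1)^{-20}\gtrsim(T_w+1)^4\ge\varepsilon\gamma.$$

Finally, let $p=1$, $\gamma=1/\varepsilon$ and $T_w\ge1/\varepsilon$. Then $t+1=\Theta(1/\varepsilon)$ and $\gamma_t=\Theta(1/(\varepsilon^2T_w))$. So (23) is the last claim. ∎

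### C.2 Proof of Theorem 3.2

Write $\ell=\log T$ and fix $\delta\in(0,\frac1{10}]$.

**Upper bound.** Schedule (7) is $\gamma_t=\max\{1,h(\Gamma_{t-1})\}$, where $h(\Gamma)=2\varepsilon\Gamma/(1+2\varepsilon+\varepsilon^2\Gamma)$. The function $h$ is increasing and concave, with $h(0)=0$ and $h<2/\varepsilon$. So the schedule is nondecreasing and $\varepsilon\gamma_t\le2$.

We check (2) when $\gamma_t>1$, the other case being immediate. Put $\vartheta=1/(1+2\varepsilon)$. Then $c_{t-1}\le\gamma_t/\Gamma_{t-1}\le2\vartheta\varepsilon=1-\vartheta$. By concavity,
$$\gamma_{t-1}\ge h(\Gamma_{t-2})\ge(1-c_{t-1})\gamma_t\ge\vartheta\gamma_t.$$
In particular, the schedule lies in $\mathcal S_1$, and $\gamma_t^2\le2\varepsilon\gamma_{t-1}\Gamma_{t-1}$. The formula for $h$ also gives $2-\varepsilon\gamma_t\ge\gamma_t/(\varepsilon\Gamma_{t-1})$, and so $\gamma_t^2\le2\gamma_t/\varepsilon\le2\Gamma_{t-1}(2-\varepsilon\gamma_t)$. Condition (2) follows, because
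$$\min\{\Phi_{t-1},\Phi_t\}\ge\Gamma_{t-1}\min\{\varepsilon\gamma_{t-1},\,2-\varepsilon\gamma_t\}.$$

Now let $\varepsilon=\ell/T$. The running sum $\Gamma$ passes through four phases.

1. It reaches $1/\varepsilon$ within $\lceil1/\varepsilon\rceil=o(T)$ steps.
2. While $\Gamma\le\delta/\varepsilon^2$, each step multiplies it by at least $1+2\varepsilon/(1+2\varepsilon+\delta)$. This takes at most $(1+\delta+o(1))T/2$ further steps.
3. Then $\gamma_t\ge\delta/\varepsilon$, so $\Gamma$ reaches $1/(\delta\varepsilon^2)$ within $o(T)$ more steps.
4. From then on, $\gamma_t\ge2/((1+2\delta)\varepsilon)$.

As $\delta$ is arbitrary, $\Gamma_T\ge(1-o(1))T^2/\ell$.

Let $n$ be the first time with $\Gamma_n\ge2/\varepsilon^2$. Then $c_t\le\varepsilon$ for $t>n$, and $\Gamma_n\le4/\varepsilon^2=o(\Gamma_T)$. By (3), $\mathcal E_T\le(\frac12+o(1))\ell/T^2$.

**Lower bound.** Consider any $\beta$ and any schedule in $\mathcal S_K$ with $\mathcal E_T\le\ell/T^2$. The estimates below hold for large $T$, uniformly over these choices, with constants depending on $\delta$. From $\mathcal A\ge1$,
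$$\Gamma_T\ge\frac{T^2}{3\ell},\qquad1\le\mathcal A\le\frac{3\ell\,\Gamma_T}{T^2}. \tag{24}$$

*Step 1: every learning rate is a small part of $\Gamma_T$.* Let $\gamma=\max_s\gamma_s$, so that $\Gamma_T\le2T\gamma$. Choose $t$ with $\gamma_t,\gamma_{t+1}\ge\gamma/2$. Then $c_t\ge1/(2T)$ and $1-\Gamma_t/\Gamma_T\ge c_{t+1}\ge c_t/6$. Theorem 2.2(a) and (24) give
$$\gamma c_t^4=\mathcal O(\ell/T).$$
Using $c_t\ge1/(2T)$, we get $\gamma=\mathcal O(\ell T^3)$. Using instead $\gamma\ge T/(6\ell)$, we get $c_t=\mathcal O(\sqrt{\ell/T})$. Therefore
$$\Gamma_T\le T^5,\qquad\mathcal A\le T^5,\qquad\gamma\le2c_t\Gamma_T\le T^{-1/3}\Gamma_T. \tag{25}$$

*Step 2: the steps with $\varepsilon\gamma_s\ge2+\delta$ contribute $o(\Gamma_T)$ to $\Gamma_T$.* Those with $\gamma_s<\sqrt T$ contribute $o(\Gamma_T)$ by (24). The others form at most $K$ intervals. By Theorem 2.2(c) and (25), each interval has length $\mathcal O(\ell)$. Together they contribute $\mathcal O(K\ell\gamma)=o(\Gamma_T)$.

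*Step 3: the warmup is long.* Let
$$\Lambda=T^{\delta-2}\Gamma_T,\qquad J=\{s:\ T\Lambda\le\Gamma_s\le\Gamma_T/\ell\}.$$
By (24), $\Lambda\ge T^\delta\mathcal A/(3\ell)$. By (25), $J$ is a nonempty interval whose last element has $\Gamma_s\ge\Gamma_T/(2\ell)$.

If $s\in J$ and $\gamma_s<\Lambda$, then $c_s\le1/T$. If $s\in J$ and $\gamma_s\ge\Lambda$, then Theorem 2.2(a) gives
$$\max\{c_s,1/\gamma_s\}=\mathcal O(\sqrt{\mathcal A}/\Lambda)=\mathcal O(\ell T^{-\delta}). \tag{26}$$
So $c_s=o(1)$ uniformly on $J$. The product $\prod_{s\in J}(1-c_s)$ telescopes and is at most $2\ell T^{\delta-1}$. Hence
$$\sum_{s\in J}c_s\ge(1-\delta-o(1))\,\ell. \tag{27}$$

The steps with $\gamma_s<\Lambda$ contribute at most $2$ to this sum. On the remaining steps of $J$, both $\gamma_s$ and $\Gamma_s$ lie in $[1,T^5]$. These steps therefore split into $\mathcal O(K\ell)$ intervals, on each of which $\gamma_s$ is monotone and each of $\gamma_s,\Gamma_s$ varies by a factor of at most $1+\delta/8$.

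Suppose that such an interval $[a,b]$ contains a step with $c_s\ge(2+\delta)\varepsilon$. Then $c_s\ge(2+\delta/4)\varepsilon$ on all of it. Theorem 2.2(b) and (25) give $(b-a)\min\{1,\gamma_ac_a\}=\mathcal O(\ell)$. By (26),
$$\sum_{s=a}^bc_s=\mathcal O\big(\ell\max\{c_a,1/\gamma_a\}\big)=\mathcal O(\ell^2T^{-\delta}).$$
All such intervals together contribute $\mathcal O(K\ell^3T^{-\delta})=o(1)$ to (27). Every step not yet counted has $c_s<(2+\delta)\varepsilon$. We conclude that $\varepsilon>0$ and
$$|J|\ge\frac{(1-2\delta)\ell}{(2+\delta)\varepsilon}.$$

*Step 4: conclusion.* The steps up to the end of $J$ contribute at most $\Gamma_T/\ell$ to $\Gamma_T$. At most $T+1-|J|$ steps come later. By Steps 2 and 3,
$$(1-o(1))\,\Gamma_T\le\frac{(2+\delta)(T+1)}\varepsilon-\frac{(1-2\delta)\ell}{\varepsilon^2}\le\frac{(2+\delta)^2(T+1)^2}{4(1-2\delta)\ell}. \tag{28}$$
As $\delta$ is arbitrary, $\Gamma_T\le(1+o(1))T^2/\ell$. Since $\mathcal A\ge1$,
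$$\mathcal E_T\ge\frac1{2(\Gamma_T+1)}\ge\Big(\frac12-o(1)\Big)\frac{\ell}{T^2}.$$

Finally, a sequence that attains this rate has $\Gamma_T\ge(1-o(1))T^2/\ell$, again because $\mathcal A\ge1$. By the first inequality in (28), the numbers $\ell/(\varepsilon T)$ are bounded. Each of their limit points $r$ satisfies $1\le(2+\delta)r-(1-2\delta)r^2$ for every $\delta$. Letting $\delta\to0$ gives $(r-1)^2\le0$, so $\varepsilon T/\ell\to1$. ∎
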